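\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\avg}[1]{\langle{#1}\rangle}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\Meff}{M_{\rm eff}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{How Many Hidden Tastes Can Be Extracted from a Knowledge Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maslov and Zhang conjectured that a matchmaker who knows $K$ overlaps among $N$ customers should describe each customer by about $K/N$ hidden tastes. We ask what the right number is when there are infinitely many Gaussian tastes of decreasing importance. For every spectrum of importances obeying a doubling condition, we prove an exact formula for the least error of a prediction of any given rank, in the limit $N\to\infty$ followed by $K/N\to\infty$. Tastes are worth keeping down to a sharp level, and $K/N$ is a smoothed count of those above it. If the $a$-th taste contributes variance $a^{-s}$, the right number is $(1-s^{-2})K/N$, and the least error is $2(1-s^{-2})^{-s}(K/N)^{1-s}$.
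\end{abstract}

\maketitle

Nobody can list all the reasons why two people get along. A few traits matter a great deal, many more matter a little, and the list has no natural end. A recommendation service must nevertheless cut it somewhere. Maslov and Zhang \cite{mz} met this difficulty in their model of a {\it knowledge network}, where a matchmaker is told $K$ of the overlaps between the hidden taste vectors of $N$ customers and has to guess the others. With $M$ tastes per customer, their count of unknowns puts a rigidity transition at $K\simeq NM$. For the case where $M$ is not known, they conjectured that the best choice is $\Meff\simeq K/N$, which places the fitted network at this transition.

If all tastes are equally important, there is no meaningful place to cut the list. We therefore give the customers an endless list of ever weaker tastes, and ask how many of them the best possible matchmaker needs. The answer is a collective property of the whole list, because whatever has not been learned about one taste acts as noise for all the others.

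Let the tastes $r_i^a$, $a=1,2,\ldots$, of the customers $i=1,\ldots,N$ be independent standard Gaussian numbers. The overlap of two different customers is
\beq
\Omega_{ij}=\sum_a w_a r_i^a r_j^a=r_i\cdot Wr_j ,\qquad W={\rm diag}(w_a).
\eeq
The weights $w_a$ are known and may have either sign. The variances $\lambda_a=w_a^2$ are positive, nonincreasing and summable. Our only further assumption is that, for some $\kappa>0$,
\beq
\lambda_{2a}\geq\kappa\lambda_a\quad\hbox{for all }a .
\label{doubling}
\eeq
This allows all summable power laws, as well as plateaus and steep drops. The pairs of customers are put in uniformly random order, and the first $K=\lfloor cN/2\rfloor$ overlaps are reported {\it exactly}. Thus $c$ is the mean degree of the network. A matchmaker using $M$ tastes produces from these reports, by any method, an $N\times N$ matrix $P$ of rank at most $M$. We write $\avg{\cdot}$ for expectation and define
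\[
\Err_M=\inf_P\|\Omega-P\|_{\rm av}^2,\qquad
\|X\|_{\rm av}^2=\frac{1}{N(N-1)}\sum_{i\neq j}\avg{X_{ij}^2}.
\]
In particular, $\Err_\infty$ is the unrestricted Bayes error.

The answer is expressed through a {\it level} $\theta$, the unique positive solution of
\beq
c=\sum_a\varphi(\lambda_a/\theta),\qquad
\varphi(x)=\begin{cases}x,&x\leq1,\\ 2-1/x,&x\geq1.\end{cases}
\label{level}
\eeq
{\it Our main result is that, for every $M\in\{0,1,\ldots,\infty\}$,
\beq
\Err_M=(1+o(1))\Big[c\,\theta+\sum_{a>M}\frac{(\lambda_a-\theta)_+^2}{\lambda_a}\Big].
\label{main}
\eeq
Precisely, the upper and lower limits as $N\to\infty$ of the ratio of $\Err_M$ to the bracket both tend to $1$ as $c\to\infty$, uniformly in $M$ and in all weights obeying (\ref{doubling}) with a given $\kappa$.}

Let $n(t)$ be the number of tastes with $\lambda_a>t$. By (\ref{main}), the rank
\[
\Meff=n(\theta)
\]
is asymptotically as good as any higher one. A rank below $n((1+\epsilon)\theta)-\epsilon c$ increases the error by a relative amount of at least $\epsilon^3/(1+\epsilon)-o(1)$. To compare $\Meff$ with the conjecture, note that $\varphi(e^u)/2$ is the distribution function of the density $e^{-|u|}/2$. Equation (\ref{level}) therefore reads
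\beq
\frac KN=\int_{-\infty}^{\infty}n(\theta e^u)\,\frac{e^{-|u|}}{2}\,du .
\label{blur}
\eeq
The conjectured value is thus the true count, blurred on a logarithmic scale by a kernel that does not depend on the spectrum. We draw three consequences.

1) For $\lambda_a=a^{-s}$ with $s>1$ we have $n(t)=t^{-1/s}+O(1)$, and (\ref{blur}) gives
\beq
\Meff\simeq\Big(1-\frac1{s^2}\Big)\frac KN,\qquad
\Err_\infty\simeq2\Big(1-\frac1{s^2}\Big)^{-s}\Big(\frac KN\Big)^{1-s}.
\label{power}
\eeq
Any smaller fixed fraction of this rank is strictly suboptimal. For $w_a=1/a$ the matchmaker needs $3K/4N$ tastes and makes an error $32N/9K$. The conjectured constant is recovered as $s\to\infty$.

2) If $\ln\lambda_a$ is convex in $a$, then $\Meff\leq K/N+1$. Indeed, $n(\theta e^u)$ then lies between $F(u)-1$ and $F(u)$ for a convex function $F$, and Jensen's inequality applies to (\ref{blur}).

3) For every spectrum $\Meff<2K/N$, and the factor $2$ cannot be lowered. Take $\lambda_a=1$ for $a\leq M_0$ and $\lambda_a=\epsilon(M_0/a)^2$ for $a>M_0$. This is the model of Ref.~\cite{mz} with a weak tail added. Put $\alpha=c/M_0$ and let $\epsilon\to0$ last. For $\alpha<1$ we get $\theta\to1/\alpha$, $\Meff=0$ and $\Err_\infty/M_0\to1$. For $1<\alpha<2$ we get $\theta\to2-\alpha$, $\Meff=M_0=(2/\alpha)K/N$ and $\Err_\infty/M_0\to\alpha(2-\alpha)$.

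The matchmaker's task is now known as matrix completion. Its rigorous theory gives errors and sample sizes up to constant or logarithmic factors \cite{kmo,hariri}, also for matrices that are only approximately of low rank \cite{approx}. The rigidity transition in fixed dimension is studied in Ref.~\cite{peled}. At bounded degree, Bordenave, Coste and Nadakuditi \cite{bcn} found the exact threshold and accuracy of spectral estimators (see also Ref.~\cite{skz}). In our notation a taste above their threshold must have $c\lambda_a>\sum_b\lambda_b$. For a power law this admits only $O(c^{1/s})$ tastes, whereas (\ref{power}) is of order $c$. For equal weights the Bayes error has been calculated by the non-rigorous replica and cavity methods \cite{kabashima,cavaliere}. The work of Cavaliere {\it et al.} \cite{cavaliere}, which uses our order of limits, is the closest to ours, and we claim no novelty for the shape of the curve in example 3). The expression $\theta\varphi(\lambda/\theta)$ is the known Bayes error for one Gaussian spike in external Gaussian noise \cite{lm}, and effective numbers of learnable features appear in recent work on neural networks \cite{scaling}. To our knowledge, neither the sharp error nor the necessary rank has been determined before for sparse completion with a decaying spectrum.

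Our proof follows the ``area theorem'' strategy of coding theory, as adapted to estimation in Ref.~\cite{area}. We lend the matchmaker a few hints and build a predictor from them. We show that no predictor does better, since the reports would otherwise have too little entropy. Then we take the hints away. The particular difficulties here are that the reports contain no noise, and that the error we seek may be a vanishing fraction of the variance of an overlap.

It suffices to prove (\ref{main}) along an arbitrary sequence of spectra and ranks with $c\to\infty$, and we may pass to subsequences freely. All estimates are understood after the limit $N\to\infty$, and $o(\cdot)$ refers to $c\to\infty$. Constants $C$ depend only on $\kappa$, while those in $O(\cdot)$ may depend on other fixed parameters. A {\it hint} $S$ is a random variable generated from the tastes $r$ with independent randomness. Its cost is the mutual information $I(S;r)$, and it is {\it cheap} if the cost is $o(Nc)$. By exchangeability of the pairs, the least error in predicting the next report is nonincreasing in the number of reports. After $K$ reports and without hints it equals $\Err_\infty$, up to a factor $1+O(1/N)$.

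We rescale the weights so that $\theta=1$, and put $T(x)=\sum_{a>x}\lambda_a$ and $D(\tau)=\sum_a\varphi(\lambda_a/\tau)$. Equation (\ref{level}) shows that $\lambda_a<1$ for $a\geq c$, that $T(c)\leq c$, and that $T(c/4)\geq c/2$. Condition (\ref{doubling}) gives $T(2x)\geq\kappa T(x)$ and
\beq
\lambda_a\leq C(c/a)^C\ \ (a\leq c),\qquad
\lambda_{a+1}\leq\frac{T(a)}{\kappa a},\qquad
T(\beta c)\asymp c\ \ \hbox{for fixed }\beta>0 .
\label{basic}
\eeq
Since $\varphi'\geq1/4$ on $[0,2]$, we have $|D(\tau)-c|\geq T(c)|1/\tau-1|/4$ for $\tau\geq1/2$. As $D$ is decreasing, it follows that for small $\delta$
\beq
D(\tau)\leq(1+\delta)c\ \Rightarrow\ \tau\geq1-C\delta,\qquad
D(\tau)\geq(1-\delta)c\ \Rightarrow\ \tau\leq1+C\delta .
\label{stable}
\eeq

We begin with an auxiliary class of {\it bounded models}, in which (\ref{doubling}) is not required. Each report may contain independent Gaussian noise of variance $\Delta\geq0$. A set $A$ of tastes is called active, and the others passive. For some fixed $L$ we require
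\[
\lambda_a\leq L,\qquad |A|\leq Lc,\qquad \Delta+\sum_a\lambda_a\leq Lc,\qquad
\Delta_0:=\Delta+\sum_{a\notin A}\lambda_a\geq c/L .
\]
The level $\theta_\beta$ of such a model at mean degree $\beta c$ is defined by
\beq
\beta c=\Delta_0/\theta_\beta+\sum_{a\in A}\varphi(\lambda_a/\theta_\beta).
\label{levelb}
\eeq
The product $\beta\theta_\beta$ is nonincreasing in $\beta$ and lies in $[1/L,L]$.

{\it (A) In a bounded model of mean degree $\beta c$ there are cheap hints, and estimates $\mu_i\in\mathbb R^A$ computed from the hints and reports, such that $\mu_i\cdot W\mu_j$ predicts the next report with error $(1+o(1))\beta c\theta_\beta$. With $m_a^*=(1-\theta_\beta/\lambda_a)_+$,
\beq
\sum_{a\in A}\Big(\big|\avg{(\mu_i^a)^2}-m_a^*\big|+\big|\avg{(r_i^a-\mu_i^a)^2}-(1-m_a^*)\big|\Big)=o(c).
\label{overlaps}
\eeq}

To prove this, consider first a rooted tree of fixed depth $t$, in which every internal vertex has $d=\lfloor\beta c-c^{2/3}\rfloor$ children. We attach to each vertex a vector $f$ and a matrix $0\leq\Sigma\leq1$, which are functions of all the variables in its subtree, hidden ones included. They will have the following property: given $\Sigma$, the vectors $f$ and $r-f$ are independent centered Gaussians with covariances $1-\Sigma$ and $\Sigma$. On passive tastes $f=0$ and $\Sigma=1$. At a leaf, we split each active $r^a$ into independent Gaussian parts of variances $\epsilon$ and $1-\epsilon$. The first part is $f^a$ and is given as a hint. Doing this for all customers costs $O(\epsilon Nc)$.

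Now take a vertex with tastes $r$, whose children $j=1,\ldots,d$ carry $(r_j,f_j,\Sigma_j)$. Its reports can be written as
\[
Y_j=r\cdot Wf_j+\sigma_jg_j,\qquad \sigma_j^2=r\cdot W\Sigma_jWr+\Delta ,
\]
where the $g_j$ are standard Gaussians, independent of each other, of $r$, and of all the $(f_j,\Sigma_j)$. Put $v=\avg{\sigma_j^2}$, let $U$ be the matrix with rows $u_j=Wf_j/\sqrt v$, and define
\[
y=Ur+g,\qquad \Sigma=(1+U^TU)^{-1},\qquad f=G(U)y,\qquad G(U)=(1+U^TU)^{-1}U^T .
\]
Given $U$ this is an ordinary Gaussian regression, so the stated property passes to the parent. Reversing one taste and its hints at all vertices reverses only that component of $f$. Hence $\avg{ff^T}=1-\avg\Sigma$ is diagonal. Call its entries $m_a$ at the children and $m_a'$ at the parent. Then $v=\Delta_0+\sum_A\lambda_a(1-m_a)\asymp c$.

Deleting row $j$ of $U$ turns $\Sigma$ into a matrix $\Sigma^{(j)}$, and the difference has rank at most one and norm at most one. The Efron--Stein inequality \cite{books} therefore gives $\Var\Tr(B\Sigma)\leq d$ for any fixed matrix $B$ on $\mathbb R^A$ with $\|B\|\leq1$. This holds at every vertex. Together with the variance formula for Gaussian quadratic forms, it yields
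\beq
\Var(u_j\cdot Bu_j)=O(1/c),\qquad \Var(\sigma_j^2)=O(c).
\label{variances}
\eeq
In particular, $u_j\cdot\Sigma^{(j)}u_j$ differs from $\chi=\sum_A\lambda_am_a(1-m_a')/v$ by $O(c^{-1/2})$ in root mean square. As in the theory of sample covariance matrices \cite{bz}, we use the identity
\[
1-\Sigma=\sum_j\frac{\Sigma^{(j)}u_ju_j^T}{1+u_j\cdot\Sigma^{(j)}u_j}.
\]
Multiply it by an arbitrary diagonal matrix of signs and take the expected trace. Replacing the denominators by $1+\chi$, and $\avg{\Sigma^{(j)}}$ by $\avg\Sigma$, costs $O(\sqrt c)$. We obtain
\beq
\sum_{a\in A}\big|m_a'-\gamma\lambda_am_a(1-m_a')\big|=O(\sqrt c),\qquad
\gamma=\frac{d}{v(1+\chi)}=\frac{d}{\Delta_0+\sum_A\lambda_a(1-m_am_a')}.
\label{step}
\eeq

Pass to a subsequence along which $c^{-1}\sum_A\delta_{\lambda_a}\to\nu$, $\Delta_0/c\to\zeta>0$, and the value of $\gamma$ at each step $t$ tends to a limit $\gamma_t$. By (\ref{step}), the entries $m_a$ after $t$ steps equal $m_t(\lambda_a)$ up to a total error $o(c)$, where $m_0=\epsilon$ and
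\[
\frac1{m_{t+1}(\lambda)}=1+\frac1{\gamma_t\lambda\,m_t(\lambda)},\qquad
\frac\beta{\gamma_t}=\zeta+\int\lambda(1-m_tm_{t+1})\,d\nu .
\]
The lower and upper limits $\gamma_-$ and $\gamma_+$ of $\gamma_t$ are positive and finite. The first recursion is affine in $1/m_t$, so all limit points of $m_t(\lambda)$ lie between $(1-1/\gamma_-\lambda)_+$ and $(1-1/\gamma_+\lambda)_+$. Note that
\beq
\lambda\big[1-(1-\tau/\lambda)_+^2\big]=\tau\varphi(\lambda/\tau).
\label{phi}
\eeq
Fatou's lemma, applied to the second recursion, now gives
\[
\zeta\gamma_++\int\varphi(\gamma_+\lambda)\,d\nu\ \leq\ \beta\ \leq\ \zeta\gamma_-+\int\varphi(\gamma_-\lambda)\,d\nu .
\]
Hence $\gamma_-=\gamma_+=1/\lim\theta_\beta$, whatever the value of $\epsilon$. Consequently $c^{-1}\sum_A|m_a-m_a^*|$ is as small as we wish for large $t$.

The matchmaker cannot compute $f$, so we replace it by its conditional mean $\mu$ given the reports and hints in the subtree. We claim that $\avg{|\mu-f|^2}=O(1)$ at any fixed depth. Assume this for the children, and build $\tilde U$ from the $\mu_j$ as $U$ was built from the $f_j$. The vector $G(\tilde U)Y/\sqrt v$ is computable, and
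\[
f-G(\tilde U)Y/\sqrt v=G(U)(y-Y/\sqrt v)+[G(U)-G(\tilde U)]\,Y/\sqrt v .
\]
Since $\|G\|\leq1/2$, the first term has mean square at most $d\Var(\sigma_j^2)/v^2=O(1)$. For the second, $G$ is $1$-Lipschitz in the Frobenius norm. This follows from the resolvent identity and $x/(1+x^2)={\rm Re}\,(x+i)^{-1}$, applied to the symmetric matrix with off-diagonal blocks $U$ and $U^T$. Given the subtrees of the children, $Y/\sqrt v$ is a centered Gaussian vector with covariance $(r_j\cdot W^2r_l+\Delta\delta_{jl})/v$. The matrix with rows $Wr_j$ has norm above $(\sum\lambda_a)^{1/2}+\sqrt L(\sqrt d+x)$ with probability at most $e^{-x^2/2}$ \cite{books}. So this covariance has norm $O(1)$, apart from an exponentially small tail, on which we use $\|G(U)-G(\tilde U)\|_F^2\leq d$. As $\avg{\|U-\tilde U\|_F^2}\leq dL\avg{|\mu_j-f_j|^2}/v=O(1)$, the claim follows.

For the roots $i,j$ of two independent trees, $f_i\cdot Wf_j$ predicts their report with error $\Delta_0+\sum_A\lambda_a(1-m_a^2)$. At $m_a=m_a^*$ this equals $\beta c\theta_\beta$, by (\ref{levelb}) and (\ref{phi}). Both $f$ and $\mu$ have covariance at most $1$, so replacing $f$ by $\mu$ changes the prediction by $O(1)$ in mean square.

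In the actual network, the neighborhoods of finitely many given customers converge as $N\to\infty$ to independent Poisson trees. Let each vertex keep the $d$ children with the lowest labels, and set $\mu_i=0$ if this does not produce a tree of depth $t$. The probability of failure is at most $td^t\exp(-c^{1/3}/O(1))=o(1)$. Letting $\epsilon\to0$ and $t\to\infty$ slowly with $c$ proves (A). We shall also use three features of the construction. Each $\mu_i$ depends on a neighborhood whose radius is independent of $N$, its moments are bounded independently of $N$, and it has the same sign symmetry as $f$.

We now return to the original model and prove the lower bound.

{\it (B) With any cheap hints, the error in predicting the next report after $K$ reports is at least $(1-o(1))c$.}

In a bounded model, let $H(\beta)$ be the joint differential entropy of the first $\lfloor\beta cN/2\rfloor$ reports, given the order of the pairs, and put
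\[
\tilde H(\beta)=\frac{Nc}4\int_0^\beta\ln(2\pi e\,bc\,\theta_b)\,db .
\]
For fixed $0\leq\beta<\beta'$ we have
\beq
H(\beta')-H(\beta)\leq\tilde H(\beta')-\tilde H(\beta)+o(Nc).
\label{upper}
\eeq
To see this, cut $[\beta,\beta']$ into finitely many short intervals. On each of them, condition on the hints that (A) supplies for its left endpoint. This lowers the conditional entropy of the corresponding reports by at most the cost of the hints. A report that can be predicted with error $x$ has conditional entropy at most $\frac12\ln(2\pi ex)$, and at the endpoint $0$ we can take $x=Lc$. The resulting Riemann sums converge because $b\theta_b$ is monotone and bounded above and below.

If there are no passive tastes, so that $\Delta=\Delta_0$, we also have
\beq
H(\beta)\geq\tilde H(\beta)-o(Nc).
\label{lower}
\eeq
Take a large $\beta'$, and put $d'=\beta'c$, $\ell_a=\lambda_a/\theta_{\beta'}$ and $\Phi=\sum_a\varphi(\ell_a)\leq2Lc$. Up to rounding, $H(\beta')=(Nd'/4)\ln(2\pi e\Delta)+I(r;Y)$. The tastes are independent, and estimating a standard Gaussian with error $x$ takes at least $\frac12\ln(1/x)$ of information. So (\ref{overlaps}) and the cheapness of the hints give
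\[
I(r;Y)\geq\frac N2\sum_a\ln_+\ell_a-o(Nc).
\]
On the other hand,
\beq
c\int_0^{\beta'}\ln\frac{bc\,\theta_b}\Delta\,db
=d'\ln\frac{d'}{d'-\Phi}-\Phi+\sum_a\big[2\ln_+\ell_a+\min(\ell_a,1/\ell_a)\big].
\label{areaformula}
\eeq
Indeed, the right side is the value at $\tau=\theta_{\beta'}$ of $d'\ln(d'\tau/\Delta)-d'+\Delta/\tau+\sum_a\int_0^{\lambda_a/\tau}\varphi(x)\,dx/x$. By (\ref{levelb}) this is stationary in $\tau$. Its derivative in $d'$ is thus $\ln(d'\theta_{\beta'}/\Delta)$, and it vanishes as $d'\to0$.

The first two terms on the right of (\ref{areaformula}) add up to at most $\Phi^2/(d'-\Phi)\leq4L^2c/(\beta'-2L)$. The sum of the minima, divided by $c$, tends to $\int\min(\lambda/\tau,\tau/\lambda)\,d\nu$ for some $\tau\leq L/\beta'$. This vanishes as $\beta'\to\infty$ by dominated convergence. Thus $\tilde H(\beta')-H(\beta')$ is at most an arbitrarily small multiple of $Nc$, and (\ref{upper}) carries this bound back to $\beta$. This proves (\ref{lower}).

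Our reports have no noise, but the weak tastes can take its place. Fix a large $J$ and put $\Delta=T(Jc)$. For a given network with $k\leq Nc$ edges, let $\sqrt\Delta\,\xi\in\mathbb R^k$ be the contribution of the tastes $a>Jc$ to the reports. The covariance of $\xi$ is the unit matrix. Its relative entropy with respect to a standard Gaussian vector is therefore $R=(k/2)\ln(2\pi e)-h(\xi)$, where $h$ denotes differential entropy. We show that, on average over the network,
\beq
\avg R\leq CNc/J .
\label{relative}
\eeq

Order the edges by their larger endpoint, and let $ij$ be the $l$-th edge from $i$ to a customer with a lower label. Condition on the tastes of all customers below $i$ and on the previous $l-1$ components of $\xi$ at $i$. This determines all earlier components. Then $\sqrt\Delta\,\xi_{ij}$ is Gaussian. Its variance is the squared distance from $Wr_j$, restricted to $a>Jc$, to an independent subspace of dimension $l-1$. By interlacing of eigenvalues, this variance stochastically dominates $X=\sum_{a>a_0}\lambda_a(r_j^a)^2$, where $a_0=\lfloor Jc\rfloor+l$. With $\lambda=\lambda_{a_0+1}$, concavity of the logarithm gives
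\[
\avg{1/X}=\int_0^\infty\prod_{a>a_0}(1+2x\lambda_a)^{-1/2}dx
\leq\int_0^\infty(1+2x\lambda)^{-T(a_0)/2\lambda}dx=\frac1{T(a_0)-2\lambda}.
\]
By Jensen's inequality and the middle estimate in (\ref{basic}), $\avg{\ln(X/\Delta)}\geq-Cl/Jc$. The chain rule for $h(\xi)$ now bounds $R$ by $C/Jc$ times the sum of the squared degrees, which gives (\ref{relative}).

Talagrand's inequality \cite{talagrand} states that $\xi$ can be coupled to a standard Gaussian vector $z$ with $\avg{|z-\xi|^2}\leq2R$. Let $V$ be an independent vector with finite variance. Take two further independent standard Gaussian vectors $z',z''$, and put $X_1=V+\xi+\rho z'$ and $X_2=z-\xi+\rho^2z''$. Then
\[
h(V+z)\leq h(X_1+X_2)\leq h(X_1)+h(X_2)-h(X_2|X_1+X_2).
\]
The three terms on the right obey
\begin{align*}
h(X_1)-h(V+\xi)&=I(z';X_1)\leq I(z';\xi+\rho z')\leq\tfrac k2\ln(1+\rho^2)+R,\\
h(X_2)&\leq\tfrac k2\ln[2\pi e(\rho^4+2R/k)],\\
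h(X_2|X_1+X_2)&\geq h(\rho^2z''|\rho z'+\rho^2z'')=\tfrac k2\ln[2\pi e\rho^4/(1+\rho^2)].
\end{align*}
Hence $h(V+z)-h(V+\xi)\leq k\rho^2+R(1+\rho^{-4})$. Choosing $\rho=J^{-1/6}$, we see that replacing the tastes $a>Jc$ by Gaussian noise of the same variance raises the entropy of the reports by at most $CNcJ^{-1/3}$.

Suppose now that cheap hints allowed an error of at most $(1-\eta)c$, with $\eta>0$ fixed. Reveal the tastes $a\leq\delta c$ completely and subtract their contribution. What remains is a bounded model without noise, with active tastes $\delta c<a\leq Jc$. The revealed tastes are independent of the remaining ones, so together with the hints they are still cheap for this model. Its noisy counterpart has the same $\tilde H$, so (\ref{lower}) gives
\[
H(1+\delta)\geq\tilde H(1+\delta)-CNcJ^{-1/3}-o(Nc).
\]
For $1\leq b\leq1+\delta$, Eq.~(\ref{levelb}) implies $D(\theta_b)\leq(1+3\delta)c$, so that $\theta_b\geq1-C\delta$ by (\ref{stable}). Use (\ref{upper}) on $[0,1]$ and the supposed predictor on $[1,1+\delta]$. This gives
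\[
H(1+\delta)\leq\tilde H(1+\delta)-\frac{Nc\,\delta}4\ln\frac{1-C\delta}{1-\eta}+o(Nc).
\]
The two bounds contradict each other if we take first $\delta$ small and then $J$ large. This proves (B).

Next we attain this bound with hints, and record the spectrum of the predictor. Put $\bar q_a=(\lambda_a-1)_+/\sqrt{\lambda_a}$, which is nonincreasing in $a$.

{\it (C) With suitable cheap hints there is a predictor $Q_{ij}=\sum_{a\leq c}w_a\mu_i^a\mu_j^a$ with error $(1+o(1))c$. The covariance of $\mu_i$ is diagonal, and the numbers $q_a=|w_a|\avg{(\mu_i^a)^2}$, with $q_a=0$ for $a>c$, satisfy $\sum_a(q_a-\bar q_a)^2=o(c)$.}

For $a\leq\delta c$, split $r_i^a$ into independent Gaussian parts of variances $\lambda_a/(1+\lambda_a)$ and $1/(1+\lambda_a)$. Give the first part as a hint and call it $\mu_i^a$. By (\ref{basic}) the cost is
\[
\frac N2\sum_{a\leq\delta c}\ln(1+\lambda_a)\leq CNc\,\delta\ln(1/\delta).
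\]
Subtract $w_a\mu_i^a\mu_j^a$ from each overlap. What is left of taste $a$ is a symmetric bilinear form in two standard Gaussians per customer, and its variance is at most $2$. After diagonalization we may regard it as two passive tastes.

We now have a bounded model with active tastes $\delta c<a\leq c$. The right side of (\ref{levelb}), evaluated at $\tau$, is always at least $D(\tau)-2\delta c$. For $\tau\geq1$ it is at most $D(\tau)+2\delta c$. Hence $|\theta_1-1|\leq C\delta$ by (\ref{stable}). Statement (A) supplies the other components of $\mu_i$, and the error is within $(C\delta+o(1))c$ of $c$. The covariance is diagonal by sign symmetry. For $a\leq\delta c$ a direct calculation gives $|q_a-\bar q_a|\leq1/2$. By (\ref{overlaps}), the remaining tastes contribute at most $C\delta c+o(c)$ to $\sum(q_a-\bar q_a)^2$. Letting $\delta\to0$ slowly proves (C).

It remains to take the hints away.

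{\it (D) Without hints, $\Err_\infty\leq(1+o(1))c$.}

For given data, let $Z$ be the difference between the next overlap and a conditionally independent copy of it. The least prediction error is $\avg{Z^2}/2$. Suppose that a hint of cost $I$ is added to the data. By the chain rule, among any $l$ consecutive reports there is one whose mutual information with the hint, given the preceding data, is at most $I/l$. Pinsker's inequality, applied to both copies, shows that for this report
\beq
\hbox{the laws of $Z$ with and without the hint are within $\sqrt{2I/l}$ in total variation.}
\label{tv}
\eeq
This does not yet control $\avg{Z^2}$, because rare mistakes about the strongest tastes could dominate it. We therefore construct a hint $S_0$, {\it with cost bounded independently of $N$}, such that
\beq
\avg{Z^4}\leq Cc^2
\label{fourth}
\eeq
whenever the data contain $S_0$ and between $K/2$ and $K$ reports.

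We use the Vapnik--Chervonenkis (VC) inequality \cite{books}. For a class of sets of VC dimension $V$ and $k$ independent samples, all empirical frequencies are within $C\sqrt{V/k}+x$ of the true probabilities, except with probability $2e^{-2kx^2}$. Put $k_1=\lfloor c/8\rfloor$ and $M_1=\lfloor\delta_1c\rfloor$, where $\delta_1$ is a small absolute constant. Call an event {\it rare} if its probability is at most $e^{-c/C}$ in the limit $N\to\infty$.

Let $g_1,\ldots,g_{k_1}$ be independent standard Gaussian vectors in $\mathbb R^{M_1}$. Each set $\{g:|g\cdot b|\geq|b|/2\}$ has probability above $0.6$, and these sets have VC dimension at most $CM_1$. So, outside a rare event, each of them contains at least half of the $g_l$. This gives a {\it robust regression}. Suppose that $|y_l-g_l\cdot b|\leq\tau$ for $90\%$ of the indices, and let $\hat b$ minimize the $90\%$ quantile of $|y_l-g_l\cdot\hat b|$. Then $|g_l\cdot(\hat b-b)|\leq2\tau$ for $80\%$ of the indices, and therefore $|\hat b-b|\leq4\tau$.

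Let $x_i$ consist of the first $M_1$ tastes of customer $i$, and write $\Omega_{ij}=x_i\cdot Wx_j+\omega_{ij}$. By (\ref{basic}), $\avg{\omega_{ij}^4}\leq9T(M_1)^2\leq Cc^2$. Put $\eta=10^{-5}$. Choose $\tau_0=C\sqrt c$ so that, with probability tending to one as $N\to\infty$, at most a fraction $\eta$ of the pairs have $|\omega_{ij}|>\tau_0$. We estimate $Wx_i$ in three stages.

1) Among the matrices $P_{ij}=\hat x_i\cdot W\hat x_j$ with $\hat x_i\in\mathbb R^{M_1}$, choose one that misses the fewest of the first $K/4$ reports by more than $\tau_0$. We argue as in Ref.~\cite{saj}. Given $\Omega$, a miss is described by two quadratic inequalities in $NM_1$ parameters. By Warren's bound on sign patterns, such sets of pairs have VC dimension at most $CNM_1$ \cite{warren}. Our sample of pairs can be coupled to an independent one with a bounded expected number of changes. For small $\delta_1$, the VC inequality therefore shows that $P$ misses at most a fraction $3\eta$ of all pairs, with probability tending to one. Then $|P_{ij}-x_i\cdot Wx_j|\leq2\tau_0$ for all but a fraction $4\eta$ of the pairs.

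2) Choose $k_1$ customers at random as anchors. For each anchor write $x_i=\sqrt{1-e^{-2c}}\,g_i+e^{-c}g_i'$ with independent standard Gaussian vectors, and let $S_0$ consist of the anchors and their $g_i$. Its cost is at most $k_1M_1c$. By Hoeffding's inequality, outside a rare event the last bound of stage 1) fails for at most a fraction $5\eta$ of the pairs made of an anchor and a customer. By (\ref{basic}), $\|W\|$ is at most a power of $c$. Hence, outside a rare event, $|(x_i-g_i)\cdot Wx_j|\leq\tau_0$ for all anchors $i$ and all but a fraction $\eta$ of the customers $j$. By Markov's inequality, all but a fraction $51\eta$ of the customers thus satisfy $|P_{ij}-g_i\cdot Wx_j|\leq3\tau_0$ for $90\%$ of the anchors. For these customers robust regression finds $Wx_j$ within $12\tau_0$.

Now draw $\tilde x$ from the posterior distribution of $x$, given $S_0$ and the first $K/4$ reports. It has the same joint law with these data as $x$, so the same estimates are equally close to the $W\tilde x_j$. Call $j$ good if $|W(x_j-\tilde x_j)|\leq24\tau_0$. Outside a rare event, $99\%$ of the customers are good.

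3) Outside a rare event, a given customer $i$ takes part in at least $k_1$ of the next $K/4$ reports. As $N\to\infty$, the first $k_1$ partners are independent uniform choices, independent of $r$ and $\tilde x$. Since $\tilde x$ has the law of $x$, their vectors $\tilde x_j$ are independent standard Gaussians. Regress these reports on the $\tilde x_j$. The residuals at $b=Wx_i$ are
\[
\varrho_{ij}=x_i\cdot W(x_j-\tilde x_j)+\omega_{ij}.
\]
Define $\tau_i^4=(100/N)\sum_{j\neq i,\ j\ \rm good}\varrho_{ij}^4$. Outside a rare event, $|\varrho_{ij}|\leq\tau_i$ for $98\%$ of all customers and hence for $90\%$ of the partners. The regression then returns a vector $b_i$ within $4\tau_i$ of $Wx_i$. By the law of large numbers in the fixed dimension $M_1$,
\beq
\sup_{|u|=1}\frac1N\sum_i(x_i\cdot u)^4\to3\quad\hbox{in mean square as }N\to\infty .
\label{lln}
\eeq
It follows that $N^{-1}\sum_i\avg{\tau_i^4}\leq Cc^2$. Finally, project $b_i$ onto a centered ball of radius $c^C$, which contains $Wx_i$ outside a rare event. The rare events then contribute negligibly, and $N^{-1}\sum_i\avg{|b_i-Wx_i|^4}\leq Cc^2$.

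The $b_i$ are computed from $S_0$, the first $K/2$ reports, and independent randomness. So the last bound also holds for a posterior sample $x'$ drawn given any data that contain these, and therefore $N^{-1}\sum_i\avg{|W(x_i-x_i')|^4}\leq Cc^2$. For this sample,
\[
\Omega_{ij}-\Omega_{ij}'=x_i\cdot W(x_j-x_j')+(x_i-x_i')\cdot Wx_j'+\omega_{ij}-\omega_{ij}' .
\]
Averaging the fourth power over pairs, and using (\ref{lln}) for both $x$ and $x'$, proves (\ref{fourth}).

Now apply (C) at mean degree $(1-\delta)c$, where the level is at most $1+C\delta$ by (\ref{stable}). With the resulting cheap hints $S$, and with $S_0$, we have $\avg{Z^2}\leq2(1+C\delta+o(1))c$ from report $(1-\delta)K$ on. By (\ref{tv}), at some point before report $(1-\delta/2)K$ we can remove $S$ while changing the law of $Z$ by $o(1)$. For any fixed $\Lambda$,
\[
\avg{Z^2}\leq\avg{\min(Z^2,\Lambda c)}+\avg{Z^4}/\Lambda c .
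\]
By (\ref{fourth}), the error with $S_0$ alone is thus at most $(1+C\delta+C/\Lambda+o(1))c$ from that point on. Apply (\ref{tv}) once more to remove $S_0$ before report $K$. This time the change of law vanishes as $N\to\infty$ at fixed $c$, while $\avg{Z^4}\leq16\avg{\Omega_{12}^4}$ is bounded independently of $N$. So the limiting error does not change. Taking $\Lambda$ large and $\delta$ small proves (D).

We can now finish the proof of (\ref{main}). Let $\bar\Omega$ and $\bar\Omega_S$ be the posterior means of $\Omega$ without and with the hints of (C). By (B), (C) and (D), the three predictors $\bar\Omega$, $\bar\Omega_S$ and $Q$ all have error $(1+o(1))c$. Since $\bar\Omega_S$ is an orthogonal projection, the other two are within $o(\sqrt c)$ of it. Hence $\|\bar\Omega-Q\|_{\rm av}=o(\sqrt c)$. Let $d_M(X)$ be the distance, in the norm $\|\cdot\|_{\rm av}$, from a random matrix $X$ to the random matrices of rank at most $M$. A nearly optimal approximation can be chosen as a function of $X$. So orthogonality gives
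\[
\Err_M=\Err_\infty+d_M(\bar\Omega)^2,\qquad |d_M(\bar\Omega)-d_M(Q)|=o(\sqrt c).
\]

As $N\to\infty$, $d_M(Q)^2$ tends to the sum of all but the $M$ largest of the $q_a^2$. For the upper bound, keep the corresponding $M$ terms of $Q$. For the lower bound, divide the customers at random into two halves. The mean square of the off-diagonal entries of any matrix is the average, over such divisions, of its mean square on the block joining the halves. The $\mu_i$ are local functions with bounded moments, so their empirical covariance on either half converges to the diagonal covariance in (C). The singular values of this block of $Q$, divided by $N/2$, thus converge to the $q_a$. The Eckart--Young theorem, applied to the block, gives the lower bound.

The distance to the set of sequences with at most $M$ nonzero terms is a $1$-Lipschitz function. So (C) gives $d_M(Q)=(\sum_{a>M}\bar q_a^2)^{1/2}+o(\sqrt c)$, uniformly in $M$. Therefore $\Err_M=(1+o(1))(c+\sum_{a>M}\bar q_a^2)$, which is (\ref{main}) in the units $\theta=1$.

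We have found how many tastes a sparse knowledge network supports, and how much is lost by using fewer. The rule $K/N$ has the right scale for every power law, and Eq.~(\ref{blur}) supplies its correction. Since the weights may have either sign, the result also covers a Gaussian version of the key-and-lock model of molecular interactions in Ref.~\cite{mz}, where each key and its lock amount to two tastes with opposite weights. We have not treated degrees comparable to $N$, nor exact reports with a strictly finite list of tastes, which violates (\ref{doubling}). Our predictor without hints is built from the posterior mean, and we do not know whether a fast algorithm attains the same error.

\end{document}
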